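# Lifelong Best-Arm Identification with Arbitrary Priors: the 3/2 Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lifelong fixed-budget best-arm identification (BAI) with $K$ arms and Gaussian rewards of known variance $\sigma^2$. The prior over tasks is unknown and arbitrary, except that the best arm is unique. A learner with $N$ pulls per task competes with a Bayes oracle that knows the prior and has $n$ pulls. We consider the best worst-case ratio between their long-run error probabilities, as $K\to\infty$ with $1\le n\le N=o(K)$. If $N-n=o(\sqrt K)$, this ratio diverges for $N\le 2n+1$, is at most $2$ for $N\ge 2n+2$, and tends to exactly $3/2$ when $N/n\to\infty$. It tends to $1$ when $(N-n)/\sqrt K\to\infty$.

The constant $3/2$ is also a threshold for the number of tasks, even when $N\ge K$. Consider gaps $\Delta$ well below $\sigma/\sqrt N$, a small fixed additive error, and a finite benchmark class containing the constant policies. Up to a polynomial in the size of the class, ratio $3/2$ takes $\exp(O(\sigma^2/(N\Delta^2)))$ tasks once $N/n$ is large enough. Any smaller fixed ratio takes $\exp(\Omega(K\sigma^2/(N\Delta^2)))$ tasks, and this exponent is attained when $N\ge 2n+C\sqrt K$.

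## 1 Introduction

A platform that runs many small A/B tests would like its past tests to make up for the low budget of the next one. Anonymous [2023] formalised this as *Lifelong Best-Arm Identification*. Their algorithm, META-BAYESELIM, learns the mean of a prior under which the arms are independent Gaussians. When the prior variance is well specified, its error bound approaches the known-prior bound of Atsidakou et al. [2022].

The shape of the prior is still given to the learner in that result. Removing this assumption raises a difficulty specific to identification: the learner is never told whether its answer was right, since this depends on all $K$ means. We address the following questions.

1. What is the cost of knowing nothing about the prior, even after infinitely many tasks?
2. When this cost can be reduced, how many tasks does it take?

Theorem 1 answers (1). About twice the oracle's budget is necessary and sufficient for a ratio bounded independently of $K$. A larger multiple brings the ratio down towards $3/2$, where it stays until the learner has on the order of $\sqrt K$ extra pulls. Theorem 2 answers (2) for gaps that a single task cannot resolve: crossing $3/2$ takes a number of tasks exponential in $K$, and we find the order of the exponent. The ratio $3/2$ is approached by META-CONTEST, an algorithm that never estimates a prior and whose guarantee holds for arbitrary sequences of tasks (Lemma 1).

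**Notation.** We write $[L]=\{1,\dots,L\}$. Every instance $\theta\in\mathbb R^K$ has a unique best arm $i_*=i_*(\theta)$, and $\mathrm{gap}(\theta)>0$ is its lead over the second best. The total variation norm of a signed measure is $\|\nu\|$, and its positive and negative parts are $\nu^\pm$.

## 2 Problem setting

There are $K\ge3$ arms. Unless stated otherwise, the tasks $\theta_1,\theta_2,\dots$ are drawn i.i.d. from an unknown prior $P$, under which the arms may be dependent. In an instance $\theta$, a pull of arm $i$ returns an independent $\mathcal N(\theta^{(i)},\sigma^2)$ reward, with $\sigma$ known.

**Bayesian Fixed-Budget BAI.** A *policy with budget $n$* makes at most $n$ adaptive pulls and returns an arm $J$. Its error and the error of the Bayes oracle are
$$\mathcal E(\pi;P)=\mathbb P(J\ne i_*),\qquad \mathcal E_n^*(P)=\inf_{\pi\text{ with budget }n}\mathcal E(\pi;P).$$

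**Lifelong Error Probability.** A *learner with budget $N\ge n$* chooses, for each task $s$, a budget-$N$ policy based on the previous tasks. Its Lifelong Error, averaged over all the randomness, is
$$\mathcal{LE}(m;P)=\frac1m\sum_{s=1}^m\mathbb P\big(J_s\neq i_*(\theta_s)\big).$$

**Cost of an unknown prior.** We define
$$\rho_*(n,N,K)=\inf\Big\{\rho\ge1:\ \text{some learner has }\limsup_{m\to\infty}\mathcal{LE}(m;P)\le\rho\,\mathcal E_n^*(P)\text{ for all }P\Big\},$$
with $\inf\emptyset=\infty$.

**Number of tasks.** A rate that is uniform in $P$ requires a resolution $\Delta>0$. We count a near tie as a failure of the benchmark:
$$\mathcal E_\Delta(\pi;P)=\mathbb P\big(J\neq i_*\text{ or }\mathrm{gap}(\theta)<\Delta\big).$$
For a finite class $\Pi$ of budget-$n$ policies, let $m_*(\rho,\varepsilon)$ be the least $m$ for which some budget-$N$ learner satisfies
$$\mathcal{LE}(m;P)\le\rho\min_{\pi\in\Pi}\mathcal E_\Delta(\pi;P)+\varepsilon\quad\text{for all }P.\tag{1}$$

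## 3 Meta-Contest

> **Algorithm 1** META-CONTEST
>
> **Input:** finite class $\Pi$ of budget-$n$ policies, number of runs $D=2$ or $D\ge7$, integers $b,r\ge1$, resolution $\Delta$
>
> **for** $s=1,2,\dots$ **do**
> 1. Draw $\pi^1,\dots,\pi^D$ independently from the current Exp3 distribution $\mu_s$ on $\Pi$.
> 2. Run them on fresh pulls and collect their proposals $a_1,\dots,a_D$.
> 3. Output $J_s=\mathrm{Vote}(a_1,\dots,a_D)$.
> 4. Pull each distinct proposal $b$ more times and compute $\hat F$ (Eqs. 2 and 3).
> 5. Update Exp3 with gain $\hat F$ for $\pi^1$.

The algorithm has budget $D(n+b)$. It cannot check that a proposal is the best arm, but it can compare proposals with each other. It therefore holds a contest in which the best proposed arm wins a unit prize, shared equally among the runs that proposed it.

**Comparing arms below the noise level.** Lemma 2 gives a continuous random variable $\xi$ and a signed measure $\kappa$ such that
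$$\mathbb P(|\xi|\ge\Delta/4)\le2^{-r},\qquad \kappa*\mathcal N(0,\sigma^2/b)=\mathrm{Law}(\xi),\qquad \|\kappa\|\le\Lambda:=\exp\Big(\frac{512\,r^2\sigma^2}{b\Delta^2}\Big).$$
Let $X\in\mathbb R^S$ contain the averages of $b$ fresh pulls of each arm in a set $S$. For any bounded measurable $F$ on $\mathbb R^S$,
$$\hat F=\int F(X+z)\,\kappa^{\otimes S}(dz)\quad\text{satisfies}\quad\mathbb E\hat F=\mathbb E F\big((\theta^{(i)}+\xi_i)_{i\in S}\big),\quad|\hat F|\le\Lambda^{|S|}\|F\|_\infty,\tag{2}$$
where the $\xi_i$ are independent copies of $\xi$. META-CONTEST takes $S=\{a_1,\dots,a_D\}$ and the prize of the first run,
$$F(y)=\frac{\mathbf 1\{a_1=\arg\max_{a\in S}y_a\}}{\#\{j:a_j=a_1\}}.\tag{3}$$

**Decisions.** For $D=2$, Vote returns $a_1$. For $D\ge7$, it returns a most frequent arm among the first five proposals with probability $3/5$, and among the first seven otherwise.

**Updates.** We use anytime Exp3 through the following guarantee [Bubeck and Cesa-Bianchi, 2012, Theorem 3.1]. Suppose that gains lie in $[-B,B]$ and that, given the past, the vector of gains is independent of the current draw. Then for every $m$ and $\pi\in\Pi$,
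$$\mathbb E\sum_{s\le m}(\text{gain of }\pi-\text{gain received})\le4B\sqrt{m|\Pi|\log|\Pi|}.\tag{4}$$

## 4 Analysis

### 4.1 Main results

Define
$$\rho_2=2,\qquad\rho_D=1+\frac1{2-2(2/3)^{D-1}}\quad(D\ge7).$$
Then $\rho_7<1.55$, and $\rho_D$ decreases geometrically to $3/2$.

**Lemma 1.** *Let the tasks be arbitrary, each with a unique best arm, where $\theta_s$ may depend on everything that precedes task $s$. For every $\pi\in\Pi$, META-CONTEST satisfies*
$$\frac1m\sum_{s\le m}\mathbb P(J_s\ne i_*)\le\frac{\rho_D}m\sum_{s\le m}\mathbb P\big(\pi\text{ errs on }\theta_s\text{ or }\mathrm{gap}(\theta_s)<\Delta\big)+D^22^{-r}+4D\Lambda^D\sqrt{\frac{|\Pi|\log|\Pi|}m}.$$

Here $\pi$ is evaluated by a fresh run on the tasks that the learner actually meets. The lemma thus covers chains of tests in which each decision shapes the next task.

**Theorem 1.** *Let $0\le n\le N$ and $d=\max\{N-n-1,0\}$.*

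1. *If $d\ge1$, then $\rho_*\le\coth^2(d/\sqrt K)\le1+K/d^2$.*
2. *If $N\ge D(n+1)$ with $D=2$ or $D\ge7$, then $\rho_*\le\rho_D$.*
3. *If $n\le K-3$, then $\rho_*\ge\dfrac32-\dfrac{N+1+6d^2}{K-n-2}$.*
4. *If $n\ge1$ and $N\le\min\{2n+1,K/10\}$, then $\rho_*\ge K/(32d^2)$, which is infinite when $d=0$.*

As $K\to\infty$ with $1\le n\le N=o(K)$, the four bounds give the following picture.

| Budget | $N-n=o(\sqrt K)$ | $(N-n)/\sqrt K\to\infty$ |
|---|---|---|
| $N\le2n+1$ | $\rho_*\asymp K/d^2\to\infty$ | $\rho_*\to1$ |
| $N\ge2n+2$ | $3/2-o(1)\le\rho_*\le2$ | $\rho_*\to1$ |
| $N/n\to\infty$ | $\rho_*\to3/2$ | $\rho_*\to1$ |

To see where $3/2$ comes from, take two nearly tied arms, each ahead half of the time. When the first is ahead, it is the best arm. When the second is ahead, some hidden third arm beats both. The oracle returns the first arm and errs half of the time. A learner that cannot tell which arm has which role errs three times out of four.

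With a large budget the roles can eventually be told apart, but this can be very slow.

**Theorem 2.** *Fix $\rho\ge1$ and $\varepsilon\in(0,1)$. Let $\Pi$ be finite and contain the $K$ constant policies, and put $\lambda=\sigma^2/(N\Delta^2)$ with $N\ge1$. There are $c,C>0$, depending only on $(\rho,\varepsilon)$, such that the following hold whenever $K\ge C$ and $\lambda\ge C$.*

1. *If $\rho\ge3/2$ and $N\ge C(n+1)$, then $\log m_*(\rho,\varepsilon)\le C\lambda+2\log|\Pi|$.*
2. *If $\rho+2\varepsilon<3/2$, then $\log m_*(\rho,\varepsilon)\ge cK\lambda$.*
3. *If $N\ge2n+C\sqrt K$, then $\log m_*(\rho,\varepsilon)\le CK\lambda+2\log|\Pi|$.*

Part 2 places no upper bound on $N$, so it also applies when every arm is pulled many times per task. For a constant $\lambda$ and a class of polynomial size, ratio $3/2$ takes polynomially many tasks in $K$, while going below it takes exponentially many. Constant $\lambda$ means gaps of order $\sigma/\sqrt N$, the scale that dominates the Bayesian error under Gaussian priors [Huang et al., 2026].

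**Remark 1 (Range of the means).** Part 4 of Theorem 1 uses means spread over a wide range. The $3/2$ barrier for $N=o(\sqrt K)$ does not need this. Since $\mathcal E_n^*\le\mathcal E_0^*$, one can use the construction for $n=0$, whose means lie in an arbitrarily short interval.

Both theorems are proved in Appendix A.

### 4.2 Proof of Lemma 1

Condition on the past and on $\theta_s$. Let $g_s(\pi)$ be the mean of $\hat F$ when $\pi^1=\pi$. The $D$ prizes sum to one and the runs are exchangeable, so (2) gives $\sum_\pi\mu_s(\pi)g_s(\pi)=1/D$. By (4),
$$\mathbb E\sum_{s\le m}Dg_s(\pi)\le m+4D\Lambda^D\sqrt{m|\Pi|\log|\Pi|}.\tag{5}$$

Fix $\pi$. Let $p_s$ be the conditional probability that $\pi$ returns $i_*$, multiplied by $\mathbf 1\{\mathrm{gap}(\theta_s)\ge\Delta\}$. Let $x_s$ be the conditional probability that a policy drawn from $\mu_s$ errs. Put $\psi(x)=x+x^2+\dots+x^{D-1}$.

If $a_1=i_*$ and the gap is at least $\Delta$, then $a_1$ wins the contest with probability at least $1-D2^{-r}$, whatever the other proposals are. The expected share of the first run in the prize of $i_*$ is
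$$\mathbb E\frac1{1+\mathrm{Bin}(D-1,1-x_s)}=\frac{1+\psi(x_s)}D.$$
Hence $Dg_s(\pi)\ge p_s(1+\psi(x_s))-D^22^{-r}$. Substituting in (5),
$$\mathbb E\sum_{s\le m}p_s\psi(x_s)\le\mathbb E\sum_{s\le m}(1-p_s)+mD^22^{-r}+4D\Lambda^D\sqrt{m|\Pi|\log|\Pi|}.\tag{6}$$

By Lemma 3, the vote errs with conditional probability $e_s\le(\rho_D-1)\psi(x_s)$. Therefore
$$e_s\le(1-p_s)+p_se_s\le(1-p_s)+(\rho_D-1)\,p_s\psi(x_s).$$
Summing over $s$ and using (6) with $\rho_D-1\le1$ proves the lemma. □

## 5 Related Work

Learning a prior across bandit tasks has been studied for cumulative regret [Kveton et al., 2021, Simchowitz et al., 2021] and for simple regret [Azizi et al., 2022]. For the probability of error, Anonymous [2023] and Nguyen et al. [2025] bound the effect of misspecified Gaussian parameters on particular algorithms. Our results concern arbitrary priors, and our lower bounds apply to all learners.

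The contest comes from social choice. With two players it defines maximal lotteries [Fishburn, 1984], which Dudík et al. [2015] learn over a class of policies. With more players it leads to stable lotteries [Cheng et al., 2020] and to the multi-player self-play of Cai and Zheng [2026]. Their guarantees concern the best of several proposals, as judged by someone who knows the ranking. Our learner must decide without the ranking, which is why it votes. Halpern et al. [2024] show that comparisons of fewer than $K$ candidates cannot determine the exact plurality winner, using profiles whose scores differ by an exponentially small amount.

The scale $\sqrt K$ is that of approximate inclusion–exclusion and of the approximate degree of OR [Linial and Nisan, 1990, Nisan and Szegedy, 1994]. Lemma 4 is a standard dual form of this fact [Bogdanov et al., 2016]. Noiseless trade-offs related to Theorem 2 appear in Bogdanov et al. [2019], and compositions with OR in Ben-David et al. [2018]. We also borrow deconvolution kernels [Stefanski and Carroll, 1990], moment matching [e.g. Wu and Yang, 2019], the law of the continuous-time quantum walk [Konno, 2005], and the interleaving of amplification and error reduction due to Høyer et al. [2003].

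## 6 Conclusion

With an arbitrary prior and many arms, experience does not always replace knowledge of the prior. A constant multiple of the oracle's budget brings a learner close to $3/2$ times the oracle's error. In the worst case, doing better takes both on the order of $\sqrt K$ extra pulls and exponentially many tasks. Two questions remain open.

**Small multiples of the budget.** For bounded $N/n$ with $2n+2\le N=o(\sqrt K)$, we only locate $\rho_*$ between $3/2-o(1)$ and $\rho_D$. We also do not know whether the threshold $2n+2$ persists for bounded means.

**Efficient learners.** The learners behind Theorem 1 enumerate policies and have no rate uniform in $P$. The rates in Lemma 1 and Theorem 2 are polynomial in $|\Pi|$, and structured classes may allow much better.

## A Detailed proofs

### A.1 Main Lemmas

**Lemma 2.** *The variable $\xi$ and the measure $\kappa$ described in Section 3 exist.*

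**Lemma 3.** *If the proposals are independent and each is wrong with probability $x$, then Vote errs with probability at most $(\rho_D-1)\psi(x)$.*

**Lemma 4.** *Let $d\ge0$ and $T\ge\max\{1,2d^2\}$ be integers. There are reals $c_0,\dots,c_T$ with $\sum_k|c_k|\le4d^2/T$ and $\sum_kc_kp(k)=p(1)-p(0)$ for every polynomial $p$ of degree at most $d$. Consequently, with $\gamma=\sum_kc_k^+=\sum_kc_k^-\le2d^2/T$, the laws*
$$\alpha=\frac{\delta_0+c^+}{1+\gamma},\qquad\beta=\frac{\delta_1+c^-}{1+\gamma}$$
*on $\{0,\dots,T\}$ have the same moments up to order $d$.*

Define the Bessel functions by $e^{it\sin\omega}=\sum_{k\in\mathbb Z}\mathcal J_k(t)e^{ik\omega}$. For $u\ge0$, let $Q_u$ be the law of $z\in\mathbb Z^T$ with independent coordinates and $\mathbb P(z_j=k)=\mathcal J_k(\sqrt u)^2$. Note that $Q_0=\delta_0$.

**Lemma 5.** *Let $\lambda=\sigma^2/(N\Delta^2)\ge9$. Run a budget-$N$ policy on $T$ arms with means $3\Delta z_j$. Let $f(z)$ be the probability of an event determined by the transcript and by the value $z_J$ of the returned arm. Then $u\mapsto\mathbb E_{Q_u}f$ extends to an entire function $\Phi$ with*
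$$|\Phi(u)|\le\exp\Big(3\sqrt{|u|}+\frac{9|u|}{2\lambda}\Big).$$

### A.2 Proof of technical Lemmas

**Proof of Lemma 2.** Let $\xi$ have density $k(x)\propto(\sin v/v)^{2r}$, where $v=16x/\Delta$. The integral of $(\sin v/v)^{2r}$ is at most $8\cdot16^{-r}$ over $|v|\ge4$ and at least $2\cdot0.7^r$ over $|v|\le1$. The quotient is at most $2^{-r}$, which is the tail bound.

The Fourier transform $\hat k$ is supported in $[-\Omega,\Omega]$ with $\Omega=32r/\Delta$. Bernstein's inequality for such functions gives $\|k^{(j)}\|_1\le\Omega^j$. Let $\kappa$ have density
$$\sum_{j\ge0}\frac1{j!}\Big(-\frac{\sigma^2}{2b}\Big)^jk^{(2j)}.$$
Its norm is at most $e^{\sigma^2\Omega^2/(2b)}=\Lambda$. Its Fourier transform is $e^{\sigma^2\omega^2/(2b)}\hat k(\omega)$, which gives the convolution identity. □

**Proof of Lemma 3.** For $D=2$ the error is $x=\psi(x)$. Let $D\ge7$. The best arm is unique, so Vote is right whenever a majority of the proposals it uses are right. Its error is therefore at most
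$$\tfrac35\mathbb P(\mathrm{Bin}(5,x)\ge3)+\tfrac25\mathbb P(\mathrm{Bin}(7,x)\ge4)=\tfrac12\big(1+p(z)\big),$$
where $z=2x-1$ and $p(z)=2z-z^2(13z-6z^3+z^5)/8$.

On $[0,1]$, the function $13y-6y^3+y^5$ has derivative $(1-y^2)(13-5y^2)$, so it increases from $0$ to $8$. Thus
$$\frac{2y}{1+y}\le2y-y^2\le p(y)\le2y\qquad(0\le y\le1).$$
As $p$ is odd, $p(z)\le2z/(1-z)$ on $[-1,1)$, and the error is at most $x/(2(1-x))$.

For $x\le2/3$ the claim follows from $\psi(x)=x(1-x^{D-1})/(1-x)$. For $x\ge2/3$ it follows from $(\rho_D-1)\psi(2/3)=1$. □

**Proof of Lemma 4.** Let $|p|\le1$ on $\{0,\dots,T\}$, and take sup norms on $[0,T]$. Markov's inequality for polynomials gives
$$\|p'\|\le\frac{2d^2}T\|p\|\le\frac{2d^2}T\Big(1+\frac{\|p'\|}2\Big).$$
Hence $|p(1)-p(0)|\le\|p'\|\le4d^2/T$. By Hahn–Banach, the functional $p\mapsto p(1)-p(0)$ extends to $\ell_\infty(\{0,\dots,T\})$ with the same norm, which gives $c$. Taking $p=1$ shows that $\sum_kc_k=0$. □

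**Proof of Lemma 5.** Work in $L^2$ of the $T$-dimensional torus, with normalised measure and basis $e_z(\omega)=e^{iz\cdot\omega}$. Define $M_fe_z=f(z)e_z$. For $t\in\mathbb C$, let $U_t$ be multiplication by $\exp(it\sum_j\sin\omega_j)$.

For real $t$, the operator $U_t$ is unitary and $U_t1=\sum_z\prod_j\mathcal J_{z_j}(t)\,e_z$. Therefore
$$\mathbb E_{Q_{t^2}}f=\langle1,U_{-t}M_fU_t1\rangle.$$
The right side is entire and even in $t$, so it equals $\Phi(t^2)$ for an entire $\Phi$.

Put $y=|\mathrm{Im}\,t|$ and $V=\exp\big(9\Delta^2\sigma^{-2}(y^2/2+y/4)\big)$. Since $y\le|t|$ and $\lambda\ge9$, it suffices to prove
$$\|U_{-t}M_fU_t\|\le e^{2y}V^N.\tag{7}$$
By averaging we may assume that the policy is deterministic. We prove (7) by induction on the number of pulls.

With no pull, $f$ depends on one coordinate and $|f|\le1$. The factors of $U_{\pm t}$ for the other coordinates commute with $M_f$ and cancel. The two remaining factors have norm at most $e^y$ each.

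Now suppose that arm $j$ is pulled first, and let $g^2$ be the $\mathcal N(0,\sigma^2)$ density. Then $f(z)=\int g(x-3\Delta z_j)^2f_x(z)\,dx$, where $f_x$ corresponds to a policy with one pull fewer. With $B_x(t)=U_{-t}M_{g(x-3\Delta z_j)}U_t$, we have, weakly,
$$U_{-t}M_fU_t=\int B_x(t)\,(U_{-t}M_{f_x}U_t)\,B_x(t)\,dx,\qquad B_x(t)^*=B_x(\bar t).$$
By Cauchy–Schwarz, the induction step follows once we show, for $t$ and for $\bar t$, that
$$\int\|B_x(t)\phi\|^2dx\le V\|\phi\|^2\quad\text{for all }\phi.\tag{8}$$

Write $g(x-3\Delta z_j)=(2\pi)^{-1/2}\int\hat g(p)e^{ipx}e^{-3i\Delta pz_j}dp$. The multiplier $e^{-3i\Delta pz_j}$ translates $\omega_j$ by $3\Delta p$, and $|\hat g|^2$ is the $\mathcal N(0,1/(4\sigma^2))$ density. By Plancherel's identity in $x$, the left side of (8) equals
$$\int|\phi(\omega)|^2\ \mathbb E_{p\sim|\hat g|^2}\exp\Big(2\,\mathrm{Im}(t)\big[\sin(\omega_j+3\Delta p)-\sin\omega_j\big]\Big)d\omega.$$
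The exponent has mean at most $2y(1-e^{-9\Delta^2/(8\sigma^2)})\le9\Delta^2y/(4\sigma^2)$, and it is $6y\Delta$-Lipschitz in $p$. An $L$-Lipschitz function $G$ of a Gaussian with variance $v$ satisfies $\mathbb Ee^{G-\mathbb EG}\le e^{L^2v/2}$. The expectation is therefore at most $V$, which proves (8). □

### A.3 Proof of Theorem 1

**Part 1 for a finite class.** Let $T_d$ be the Chebyshev polynomial, and set
$$\tau=T_d\Big(\frac K{K-2}\Big),\qquad p(x)=\frac1{\tau-1}\Big[\tau-T_d\Big(\frac{K-2(K-1)x}{K-2}\Big)\Big]=\sum_{j=1}^dp_jx^j.$$
We have $\tau=\cosh\big(2d\operatorname{artanh}(1/\sqrt{K-1})\big)\ge\cosh(2d/\sqrt K)$. So $p(0)=0$, and on $[1/(K-1),1]$,
$$1\le p\le\frac{\tau+1}{\tau-1}\le\rho:=\coth^2(d/\sqrt K).$$

In each task, draw one policy from Exp3 and return its proposal $a$. Draw $i_1,\dots,i_d$ independently and uniformly from $[K]\setminus\{a\}$. Apply (2) with $b=1$ to
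$$F(y)=\sum_jp_j\prod_{l\le j}\mathbf 1\{y_{i_l}>y_a\},$$
and give Exp3 the gain $-\hat F$. This uses at most $n+d+1=N$ pulls.

Given $\theta$ and $a$, the mean of $\hat F$ is $\mathbb E\,p(x)$, where $x$ is the fraction of the other arms that beat $a$ in $\theta+\xi$. This mean lies between $\mathbf 1\{a\ne i_*\}-\delta$ and $\rho(\mathbf 1\{a\ne i_*\}+\delta)$, where $\delta=K2^{-r}+\mathbf 1\{\mathrm{gap}(\theta)<\Delta\}$. By (4),
$$\mathcal{LE}(m;P)\le\rho\min_{\pi\in\Pi}\mathcal E(\pi;P)+(1+\rho)\,\mathbb E\delta+C/\sqrt m,\tag{9}$$
with $C$ independent of $P$ and $m$.

**Parts 1 and 2 for all policies.** Randomisation does not reduce the Bayes error. A deterministic policy is a list of Borel maps $\mathbb R^t\to[K]$, for $0\le t\le n$, applied to the rewards seen so far. Approximate each map, in probability under the law of those rewards, by one that is constant on each of finitely many dyadic boxes and on their common complement. The two policies then act identically with probability arbitrarily close to one. Hence a single countable family $\pi_1,\pi_2,\dots$ satisfies $\inf_j\mathcal E(\pi_j;P)=\mathcal E_n^*(P)$ for every $P$.

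Restart the learner in epochs. Epoch $j$ uses $\Pi=\{\pi_1,\dots,\pi_j\}$, $\Delta=1/j$, $r=j$ and $b=1$. Apply (9) for part 1, and Lemma 1 with $\rho=\rho_D$ for part 2. The expected number of errors in the first $t$ tasks of epoch $j$ is at most
$$t\big(\rho\,\mathcal E_n^*(P)+\epsilon_j(P)\big)+C_j\sqrt t.$$
Here $C_j$ does not depend on $P$, and $\epsilon_j(P)\to0$ because the gap is positive. For $j\ge2$, start epoch $j$ after time $(C_1+\dots+C_j)^4$. For large $m$ the square-root terms then total at most $m^{3/4}$. This proves both parts.

**Indistinguishable priors.** The density of a transcript involves only the means of the arms pulled in it. So if two priors have the same marginal on every set of at most $N$ arms, the history of any budget-$N$ learner has the same law under both. At each task, the learner then uses the same randomised policy under both priors.

**Part 3.** Let $T=K-n-2$. Given two laws $A,B$ on $\mathbb Z^T$ and a sign $h$, define a prior $P_h$ with three kinds of arms.

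- There are $n$ *key* arms. Their means, $-W$ or $-2W$, encode independent uniform signs with product $\chi$. We set $\chi=1$ if $n=0$.
- There are two *candidates* $a_+,a_-$. For an independent uniform sign $w$, arm $a_w$ has mean $2\Delta$ and arm $a_{-w}$ has mean $\Delta$.
- There are $T$ *background* arms with means $3\Delta z_j+\zeta_j$, where the $\zeta_j\in[0,\Delta)$ are distinct constants. We draw $z\sim A$ if $w=h\chi$, and $z\sim B$ otherwise.

If $z\le0$ coordinatewise, the best arm is $a_w$, with gap $\Delta$. Otherwise it is a background arm with $z_j\ge1$, and it is unique.

Under $\bar P=(P_++P_-)/2$, the keys, $w$ and $z$ are independent, with $z\sim(A+B)/2$. Given the keys and $z$, the transcripts for the two values of $w$ have Kullback–Leibler divergence at most $N\Delta^2/(2\sigma^2)$. Pinsker's inequality gives
$$\bar P(J=a_w\mid z)\le\frac12+\frac{\Delta\sqrt N}{4\sigma}.\tag{10}$$

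Assume $T\ge2d^2$, since the claim is trivial otherwise. Let $E_k$ be uniform on the binary vectors with $k$ ones. With Lemma 4, take $A=\sum_k\alpha_kE_k$ and $B=\sum_k\beta_kE_k$. The $E_k$-probability of a pattern on $d$ coordinates is a polynomial of degree at most $d$ in $k$. So $A$ and $B$ agree on any $d$ coordinates.

Consider a set of at most $N$ arms. If it misses a key or misses both candidates, then $w\chi$ is uniform and independent of the keys and candidates in the set. Otherwise the set contains at most $d$ background arms. In both cases $P_+$ and $P_-$ agree on it. The learner's error at any task, averaged over $h$, is thus the error of some budget-$N$ policy under $\bar P$.

When $z\sim E_1$, a run coincides with the run at $z=0$ until the raised arm is pulled. That arm is therefore returned with probability at most $(N+1)/T$. The law $(A+B)/2$ gives weight at least $1/(2(1+\gamma))$ to each of $E_0$ and $E_1$. With (10), the learner's average error is at least
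$$\frac1{2(1+\gamma)}\Big(\frac32-\frac{\Delta\sqrt N}{4\sigma}-\frac{N+1}T\Big).$$

The oracle pulls each key once and returns $a_{h\chi}$. Its error is at most $1-1/(2(1+\gamma))+o(1)$ as $W\to\infty$. Letting also $\Delta\to0$,
$$\rho_*\ge\frac{3/2-(N+1)/T}{1+2\gamma}\ge\frac32-\frac{N+1}T-3\gamma,$$
and $\gamma\le2d^2/T$ concludes.

**Part 4.** Let $R=K-2n$ and $T=R-1$, so that $T\ge0.7K$. Again we may assume $T\ge2d^2$.

*Construction.* There are $R$ *target* arms indexed by $\mathbb Z_R$. Their means are $z_j+\zeta_j$, with levels $z_j\in\{0,\dots,M\}$ and distinct constants $\zeta_j\in[0,1)$. There are also two groups of $n$ keys, with means $-W(1+x)$ for $x\in\{0,\dots,R-1\}$. Given $(\chi,\chi',z)$, the key values are uniform subject to summing modulo $R$ to $\chi$ in the first group and to $\chi'$ in the second. A prior is thus specified by a law of $(\chi,\chi',z)$. Let $\mathsf S$ exchange $\chi$ and $\chi'$.

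Let $v$ be uniform on $[M]$, with $v\pm1$ taken cyclically in $[M]$. In the following laws, all unspecified levels are $0$.

- $\Gamma$: $(\chi,\chi')$ is a uniform pair of distinct targets, $z_\chi=v$ and $z_{\chi'}=v-1$.
- $F_k^\pm$, a law of $(\chi,z)$: $\chi$ is uniform, $z_\chi=v$, and $k$ other targets chosen uniformly have level $v\pm1$.
- $C_k^\pm$: $(\chi,z)\sim F_k^\pm$, and $\chi'$ is independent and uniform.

Under $\Gamma$ we have $(\chi,z)\sim F_1^-$ and $(\chi',z)\sim F_1^+$. With Lemma 4, put
$$\nu=\sum_kc_k(C_k^+-C_k^-),\qquad P_1=\frac{\Gamma+\nu^++\mathsf S\nu^-}{1+\|\nu\|},\qquad P_2=\mathsf SP_1.$$
Then $\|\nu\|\le8d^2/T$, and $P_1-P_2$ is proportional to $(\Gamma+\nu)-\mathsf S(\Gamma+\nu)$.

*The priors agree on any $N$ arms.* An incomplete group of keys is uniform and independent of all other arms. There are three cases.

(a) Neither group is complete. Only the law of $z$ matters, and $\mathsf S$ preserves it.

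(b) Both groups are complete. The set has at most one target $j$. The law of $(\chi,\chi',z_j)$ under $\Gamma$ is invariant under $\mathsf S$, and its laws under $C_k^+$ and $C_k^-$ coincide.

(c) Exactly one group is complete. The set $I$ of targets then has $|I|\le d+1$. We must show that $(\chi,z_I)$ and $(\chi',z_I)$ have the same image measure under $\Gamma+\nu$.

Fix a value of $(\chi,z_I)$ and consider its mass under $F_k^+-F_k^-$. If $\chi\notin I$, this mass is zero, because $v+1$ and $v-1$ have the same law. If $\chi\in I$, it is a polynomial of degree at most $d$ in $k$ that vanishes at $k=0$. By Lemma 4, $\nu$ agrees with $F_1^+-F_1^-$ on $(\chi,z_I)$. The image of $\Gamma+\nu$ under $(\chi,z_I)$ is therefore that of $F_1^+$.

The laws $F_1^\pm$ have the same $z$-marginal, so the $z_I$-marginal of $\nu$ is zero. As $\chi'$ is independent and uniform in every $C_k^\pm$, the image of $\nu$ under $(\chi',z_I)$ is zero. The image of $\Gamma+\nu$ under $(\chi',z_I)$ is thus also that of $F_1^+$.

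*The oracle.* Under $\Gamma$, arm $\chi$ is best unless $v=1$. The oracle reads $\chi$ under $P_1$ and $\chi'$ under $P_2$. Its error is at most $(1/M+\|\nu\|)/(1+\|\nu\|)+o(1)$ as $W\to\infty$.

*The learner.* Fix a budget-$N$ policy, and let $G$ be the event that both $\chi$ and $\chi'$ are pulled. On $G$, at most $2n-1$ keys are pulled, so some group is incomplete.

Under $\Gamma$ or $\mathsf S\Gamma$, the probability of pulling $\chi$ while the first group is incomplete is at most $N/T$. To see this, set $z_\chi=0$ and redraw the first group uniformly. This leaves the law of the run unchanged until the policy selects $\chi$ or completes that group. In the modified task, given $\chi'$, the index $\chi$ is uniform on $T$ targets and independent of the run. The same argument applies to $\chi'$, so $G$ has probability at most $2N/T$.

Outside $G$, the tuple $(\chi,\chi',\text{transcript},J)$ has the same law under $\Gamma$ and $\mathsf S\Gamma$, since each of $z_\chi,z_{\chi'}$ is uniform on its own. Hence
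$$\Gamma(J=\chi)+\mathsf S\Gamma(J=\chi')\le1+2N/T.$$
As $N/T\le1/7$, the learner's error averaged over $P_1,P_2$ is at least $(5/14-1/M)/(1+\|\nu\|)$. Letting $W,M\to\infty$ gives $\rho_*\ge5T/(112d^2)\ge K/(32d^2)$. □

### A.4 Proof of Theorem 2

Constants below depend only on $(\rho,\varepsilon)$.

**Part 1.** Choose $D$ with $\rho_D\le3/2+\varepsilon/3$, and then $r$ with $D^22^{-r}\le\varepsilon/3$. If $N\ge2D(n+1)$, then $b=\lfloor N/D\rfloor-n\ge N/(2D)$, so $\Lambda^D\le e^{C\lambda}$. Lemma 1 gives (1) as soon as $m\ge(12D\Lambda^D/\varepsilon)^2|\Pi|\log|\Pi|$.

**Part 2.** Choose $\eta>0$ such that $1/\eta$ is an integer and $7\eta\le3/4-\rho/2-\varepsilon$. Put
$$T=K-2,\qquad u_0=\frac{6\log(1/\eta)}T,\qquad L=\Big\lfloor\frac{\eta\lambda}{90u_0}\Big\rfloor\ge cK\lambda.$$
Apply Lemma 4 with degree $L$ on $\{0,\dots,L^2/\eta\}$, so that $\gamma\le2\eta$. Use the priors $P_\pm$ from part 3 of Theorem 1, with no keys and with
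$$A=\sum_k\alpha_kQ_{ku_0},\qquad B=\sum_k\beta_kQ_{ku_0}.$$

*The backgrounds differ.* We have $A(z=0)\ge1-2\eta$. For $0\le t\le1$, the bound $\mathcal J_1(t)\ge t/2-t^3/16$ gives $\mathcal J_1(t)^2\ge t^2/6$. For large $K$ it follows that $Q_{u_0}(z\le0)\le(1-u_0/6)^T\le\eta$. Hence $B(z\le0)\le3\eta$.

*No policy detects the difference.* Given $w$, pulls of the candidates are internal randomisation, and the offsets $\zeta_j$ can be subtracted. So Lemma 5 applies.

All the points $ku_0$ lie in $[0,U]$, where $U=L^2u_0/\eta$. By the choice of $L$ we have $9U/\lambda\le L/10$, and for large $K$ we have $3\sqrt{2U}\le L/10$. Thus $|\Phi|\le e^{L/5}$ on the circle $|u|=2U$. By Cauchy's estimates, $\Phi$ is within $2^{-L}e^{L/5}$ of its Taylor polynomial of degree $L$ on $[0,U]$. Since $\alpha$ and $\beta$ have the same moments up to order $L$,
$$|\mathbb E_Af-\mathbb E_Bf|\le\tau:=2e^{-2L/5}\tag{11}$$
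for every $f$ as in Lemma 5. In particular, the transcripts of one task under $P_+$ and $P_-$ are within total variation distance $\tau$. By coupling, the histories before task $s$ are within $(s-1)\tau$.

*Errors.* Under $P_h$, the constant policy $a_h$ has $\mathcal E_\Delta\le1/2+\eta$.

Now take any budget-$N$ policy under $\bar P$. By (10), for large $\lambda$, the probability that it succeeds and $z\le0$ is at most
$$(1/2+3\eta/2)(1/2+\eta)\le1/4+2\eta.$$
Any other success requires returning a background arm with $z_J\ge1$. This has probability at most $2\eta$ under $A$, and so at most $2\eta+\tau$ under $B$ by (11).

The learner's error at task $s$, averaged over $h$, is therefore at least $3/4-4\eta-s\tau$. If $m\tau\le\eta$, one of the two priors has
$$\mathcal{LE}(m;P_h)\ge3/4-5\eta>\rho(1/2+\eta)+\varepsilon,$$
which contradicts (1). Hence $m_*\ge\frac\eta2e^{2L/5}$.

**Part 3.** We estimate the error of a proposal $a$ with $O(\sqrt K)$ comparisons, using a polynomial form of the recursion of Høyer et al. [2003].

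*Comparisons.* Fix $r\ge3$. A comparison of arm $i$ at level $j$ applies (2), with $r+4j$ in place of $r$, to $\mathbf 1\{y_i>y_a-\Delta/2\}$. It takes $2b$ pulls. Its mean $v_{j,i}\in[0,1]$ is at least $1-2^{1-r-4j}$ if $\theta^{(i)}\ge\theta^{(a)}$, and at most $2^{1-r-4j}$ if $\theta^{(i)}\le\theta^{(a)}-\Delta$.

*Amplification.* For $0\le k\le k_0=\lceil\log_9K\rceil$, define
$$S_k=\frac1{K-1}\sum_{i\ne a}\prod_{j=0}^kv_{j,i},\qquad W_k=S_k\prod_{j<k}(3-4W_j)^2.$$
We have $S_{k+1}\le S_k$, and $x(3-4x)^2\le1$ on $[0,1]$. By induction, every $W_k$ lies in $[0,1]$.

If $a=i_*$ and the gap is at least $\Delta$, then $W_k\le9^k2^{1-r-4k}$, so $\sum_kW_k\le5\cdot2^{-r}$.

If $a\ne i_*$, the term $i=i_*$ gives $S_k\ge1/(2K)$. In this case $\sum_kW_k\ge1/8$. Otherwise we would have
$$W_{k_0}\ge\frac{9^{k_0}}{2K}\Big(1-\frac83\sum_{j<k_0}W_j\Big)\ge\frac13,$$
which is a contradiction.

Put $q=\lceil8\log(4/\varepsilon)\rceil$ and choose $r$ with $5q2^{-r}\le\varepsilon/4$. Then $\ell=1-\prod_k(1-W_k)^q$ satisfies
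$$\mathbf 1\{a\ne i_*\}-\varepsilon/4\ \le\ \ell\ \le\ \mathbf 1\{a\ne i_*\text{ or }\mathrm{gap}(\theta)<\Delta\}+\varepsilon/4.\tag{12}$$

*Estimation.* Estimate $S_k$ by drawing $i\ne a$ uniformly and multiplying independent comparisons at levels $0,\dots,k$. This estimate is bounded in absolute value by $\exp(C(k+1)^3\sigma^2/(b\Delta^2))$. Estimate $W_k$ and $\ell$ recursively, with a fresh independent estimate for every occurrence of every factor. All these estimates are unbiased.

Let $s_k=(k+1)^3+2\sum_{j<k}s_j$. Then $s_k=3s_{k-1}+O(k^2)$, so $s_k=O(3^k)$. By induction, $\hat W_k$ uses at most $s_k$ comparisons and
$$\log(3+4|\hat W_k|)\le Cs_k\Big(1+\frac{\sigma^2}{b\Delta^2}\Big).$$
Since $3^{k_0}\le3\sqrt K$, the estimate $\hat\ell$ uses at most $C_1\sqrt K$ comparisons. Take $b=\lfloor N/(4C_1\sqrt K)\rfloor\ge1$. Then $\hat\ell$ needs at most $N/2$ pulls, and $|\hat\ell|\le B:=e^{CK\lambda}$.

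In each task, draw a policy from Exp3, run it with $n\le N/2$ pulls, return its proposal, and update with gain $-\hat\ell$. By (4) and (12),
$$\mathcal{LE}(m;P)\le\min_{\pi\in\Pi}\mathcal E_\Delta(\pi;P)+\frac\varepsilon2+4B\sqrt{\frac{|\Pi|\log|\Pi|}m}.$$
This gives (1) as soon as $m\ge(8B/\varepsilon)^2|\Pi|\log|\Pi|$. □
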